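\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\x}{{\bm x}}
\newcommand{\X}{{\bm X}}
\newcommand{\y}{{\bm y}}
\newcommand{\z}{{\bm z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ch}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mm}{\mu_{\max}}
\newcommand{\tin}{\mathrm{in}}
\newcommand{\tout}{\mathrm{out}}

\title{On the Largest Improvement of Gaffke's Bound\\ for the Maximum Marginal Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent and nonnegative. Gaffke's lower confidence bound (LCB) on $\max_i E[X_i]$ is optimal among the bounds that order samples as it does. We determine how much can be gained by changing the order while giving up nothing at any sample. For fixed miscoverage $\alpha$, the largest factor by which a valid LCB that is nowhere below Gaffke's can exceed it is $(1+o(1))\,n/(e\log n)$. Along the way we show that Gaffke's bound can be combined with a second bound at no cost in coverage. For $0<a\le 1/10$, the second bound can be any coordinatewise nondecreasing LCB with miscoverage $c(\alpha)\,a/(n\log^{12}(n/a))$, capped at $\min_i X_i/a$. The large improvements we construct are not permutation invariant.
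\end{abstract}

\section{Introduction}

We study valid lower confidence bounds on the maximum marginal mean of $n$ independent nonnegative observations that are at least as large as Gaffke's bound~\cite{gaffke} at every sample. For each fixed $\alpha\in(0,1)$, we show that such a bound can exceed Gaffke's by a factor of $(1-o(1))\,n/(e\log n)$, and that none can do asymptotically better. Half of this factor is attained by a bound that is continuous, scale equivariant, and nondecreasing in each coordinate. The latter comes from a general construction. Take any nondecreasing LCB whose miscoverage is a polylogarithmic factor below $a/n$, where $a\le1/10$, and cap it at $1/a$ times the smallest observation. Its maximum with Gaffke's bound is then valid at level $\alpha$, with no Bonferroni correction. For large $n$ and small $a\ge 1/n$, this allowance is optimal up to the logarithmic factor.

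The question arises from the work of Bissias and Learned-Miller~\cite{blm}. They identify the maximum marginal mean as the parameter that Gaffke's bound controls over product laws, and prove that the bound is optimal, in the sense of Buehler~\cite{buehler}, for the order it induces. Yet for bounded data the bound tracks the \emph{average} marginal mean, and for some laws its miscoverage already comes arbitrarily close to $\alpha$. One might therefore expect that a bound able to find the largest mean must fall below Gaffke's somewhere. It need not. We give a bound that is never below Gaffke's and is consistent for the largest mean of observations in $[0,1]$ with uniformly bounded densities, provided that this mean is shared by a run of $m$ consecutive observations with $m/\log n\to\infty$.

The closest earlier results are those of Ming et al.~\cite{ming}, who prove that Gaffke's $p$-value and interval are inadmissible. For $n=2$ they find the unique admissible improvement of the $p$-value. For $n\ge3$ they construct a symmetric improvement on an open set, together with admissible completions, and they regard the gains as mainly theoretical. They also prove that Gaffke's interval is asymptotically efficient for bounded i.i.d.\ data. That is consistent with our results, whose statistical gains come from unequal means. Zhu and Duchi~\cite{zhu} also combine two mean tests without a correction. They do so for $p$-values with compatible dual certificates, and apply this to the nonparametric likelihood ratio and a generalized binomial statistic.

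Our method builds on the proof by Vlassis and Thomas~\cite{vt} that Gaffke's bound is valid. The reduction to two-point marginals, the use of measures on chains in the Boolean cube, and the combination of an exponential transfer identity with likelihood ratio ordering are theirs. They insert one variable at a time and obtain a domination. We use different chain measures and merge two arbitrary chains, which gives an exact formula for the unused miscoverage. Most of our work goes into bounding that quantity from below.

\section{Preliminaries}

Fix $\alpha\in(0,1)$ and put $\gamma\coloneqq\alpha/4$. The letters $c$ and $C$ denote positive constants that depend only on $\alpha$ and may change from line to line. For a product law $Q$ on $\mathbb{R}_+^n$ and $\X\sim Q$, let $\mm[Q]\coloneqq\max_iE_Q[X_i]$. We write $x_{(1)}$ for the smallest entry of $\x$. Vectors are compared coordinatewise.

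\begin{definition}
A measurable $\psi:\mathbb{R}_+^n\to\bar{\mathbb{R}}$ is a \emph{valid $\eta$-LCB} if $Q[\psi(\X)>\mm[Q]]\le\eta$ for every product law $Q$.
\end{definition}

\begin{definition}
Let $\xi_0,\xi_1,\ldots$ be independent unit exponentials. \emph{Gaffke's bound} $\G^\eta(\x)$ is the $\eta$-quantile of $\sum_{i=1}^nx_i\xi_i/\sum_{i=0}^n\xi_i$.
\end{definition}

This agrees with the definition in~\cite{blm}. The bound is continuous, nondecreasing, and scale equivariant, and it is a valid $\eta$-LCB for every $\eta\in(0,1)$~\cite{vt,blm}.

\begin{definition}
For a finite list $S=(s_1,\ldots,s_m)$ of reals, let $H_S$ and $h_S$ be the distribution function and density of $\sum_is_i\xi_i$, and let $T(S)\coloneqq H_S(0)$. Commas denote concatenation. Put
\[
K(S)\coloneqq T(S,-1),\qquad R\coloneqq\{\x:K(\x-\bm1)\le\alpha\}=\{\x:\G^\alpha(\x)\ge1\}.
\]
\end{definition}

Both $T$ and $K$ are nonincreasing in each entry, so $R$ is an increasing set. A list with $m\ge2$ nonzero entries has a density of class $C^{m-2}$. Comparing Fourier transforms gives
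\begin{equation}\label{eq:remove}
H_S=H_{S,s}+s\,h_{S,s},\qquad h_S=h_{S,s}+s\,h'_{S,s},
\end{equation}
and hence
\begin{equation}\label{eq:transfer}
T(S,s)-T(S,t)=(t-s)\,h_{S,s,t}(0).
\end{equation}
If all entries are at least $-1$, with $\mu=\sum s_i$ and $\sigma^2=\sum s_i^2$, then Chernoff's bound reads
\begin{equation}\label{eq:chernoff}
T(S)\le\prod_i(1+rs_i)^{-1}\le\exp(-r\mu+r^2\sigma^2).
\end{equation}
The first inequality holds for $0\le r<1$ and the second for $0\le r\le1/2$. Also,
\begin{equation}\label{eq:triangle}
h_S\le M\text{ on }(-\infty,0]\quad\Longrightarrow\quad\int_{-\infty}^0H_S\ge\frac{T(S)^2}{2M}.
\end{equation}
Each $h_S$ is log-concave, being a convolution of log-concave densities. Hence its hazard rate is nondecreasing, it is bounded by the reciprocal of its standard deviation, and it puts mass at least $1/e$ on each side of its mean~\cite[Lemmas 5.4 and 5.5]{lv}.

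\begin{proposition}\label{prop:gap}
Let $S$ consist of between $1$ and $n+1$ nonzero entries, each at least $-1$. If $-1\le s<t$ and $T(S,s)\le\alpha$, then $T(S,t)\le\alpha-c\min\{t-s,1\}/n$.
\end{proposition}

\begin{proof}
We may assume $T(S,t)\ge\alpha/2$, so that $f(r)\coloneqq T(S,r)\in[\alpha/2,\alpha]$ on $[s,t]$. By Equation~\ref{eq:transfer}, $f$ is Lipschitz and $f'(r)=-h_{S,r,r}(0)$ for $r\ne0$. Put $p=T(S,r,r)$. We have $\PP[\xi_1+\xi_2\le x]\ge\PP[\xi_1\le x]^2/2$ for $x\ge0$, the difference being $e^{-x}(\sinh x-x)$. Jensen's inequality then gives
\[
f(r)^2/2\le p\le f(r)\quad(r>0),\qquad (1-f(r))^2/2\le1-p\le1-f(r)\quad(r<0).
\]
Thus $p^2(1-p)\ge c$. Since the hazard rate is nondecreasing, $h_{S,r,r}\le h_{S,r,r}(0)/(1-p)$ on $(-\infty,0]$. The integral $\int_{-\infty}^0H_{S,r,r}$ is the expected negative part of the sum, which is at most $n+3$. So Equation~\ref{eq:triangle} yields $h_{S,r,r}(0)\ge c/n$, and we integrate over $r$.
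\end{proof}

\begin{definition}
A product law is \emph{elementary} if each $X_i-1$ either is identically zero, or takes a \emph{low} value $-u_i\in[-1,0)$ and a \emph{high} value $v_i>0$ with respective probabilities
\[
q_i\coloneqq\frac{v_i}{u_i+v_i},\qquad p_i\coloneqq\frac{u_i}{u_i+v_i}.
\]
\end{definition}

Every law on $\mathbb{R}_+$ with mean at most one is a mixture of mean-one two-point laws and point masses in $[0,1]$; see~\cite[Section 3.2]{ming}. A point mass in $[0,1)$ is a total variation limit of such two-point laws. So if a Borel set has probability at most $\alpha$ under every elementary law, the same is true under every product law with $\mm\le1$.

\section{Random Chains}

In this section we express $\alpha-Q[R]$ as the mean of a nonnegative quantity attached to a random chain. Fix an elementary $Q$ and discard its constant coordinates, which do not affect $K$. For a set $A$ of coordinates, let $V_A\coloneqq\prod_{i\in A}\{-u_i,v_i\}$, and let $Q_A$ be the law of $(X_i-1)_{i\in A}$. We identify a sample $\x$ with the vertex $\x-\bm1$.

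\begin{definition}
A \emph{chain} $\Ch$ on $A$ is a sequence $\z_0<\cdots<\z_m$ in $V_A$, where $m=|A|$, that raises one coordinate at a time. If coordinate $j$ is raised between $\z_{i-1}$ and $\z_i$, the $i$th \emph{step} is the list $S_i\coloneqq(\z_{i-1},v_j)$, which equals $(\z_i,-u_j)$ up to order. Its \emph{label} is $T(S_i)$. We add formal steps $S_0\coloneqq(\z_0,-1)$ and $S_{m+1}\coloneqq(\z_m,1)$, with labels $1$ and $0$. The \emph{chain measure} is
\[
\nu_\Ch(\z_i)\coloneqq T(S_i)-T(S_{i+1}).
\]
\end{definition}

Each vertex $\z$ of a chain is thus entered by a step $(\z,-u)$ and left by a step $(\z,v)$. With $g=h_{\z,-u,v}$, Equations~\ref{eq:remove} and~\ref{eq:transfer} give
\begin{equation}\label{eq:vertex}
\nu_\Ch(\z)=(u+v)g(0),\qquad h_{\z,-u}=g+vg',\qquad h_{\z,v}=g-ug'.
\end{equation}
So $\nu_\Ch$ is a probability measure, and the measure of an increasing set is the label of the step that enters it. Moreover $g'/g$ is nonincreasing. Hence, at any vertex other than the first and last,
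\begin{equation}\label{eq:lr}
h_{\z,-u}/g\ \text{ is nonincreasing},\qquad h_{\z,v}/h_{\z,-u}\ \text{ is nondecreasing}.
\end{equation}

\begin{proposition}\label{prop:merge}
Let $\Ch$ and $\Ch'$ be chains on disjoint sets. Their steps can be randomly interleaved into a chain $\mathcal M$, called their \emph{merge}, with $\E\,\nu_{\mathcal M}=\nu_\Ch\otimes\nu_{\Ch'}$. A step $S'$ of $\Ch'$ precedes a step $S$ of $\Ch$ with probability
\begin{equation}\label{eq:F}
F(S,S')\coloneqq\frac1{h_{S,S'}(0)}\int_0^\infty h_S(t)\,h_{S'}(-t)\,dt,
\end{equation}
and
\begin{equation}\label{eq:mass}
F(S,S')\ge(1-T(S))\,T(S'),\qquad1-F(S,S')\ge T(S)\,(1-T(S')).
\end{equation}
\end{proposition}

\begin{proof}
We may assume the chains have $m\ge1$ and $k\ge1$ steps. Put $F_{ij}=F(S_i,S'_j)$, including formal steps. At $(0,0)$ and $(m+1,k+1)$ both the integral and the denominator vanish, and we set $F_{ij}=0$. Apart from these two corners, $F_{0j}=F_{i,k+1}=0$ and $F_{i0}=F_{m+1,j}=1$. In the interior, $F_{ij}$ is the probability of $(0,\infty)$ under the density proportional to $h_{S_i}(t)h_{S'_j}(-t)$. By Equation~\ref{eq:lr}, the whole array is nondecreasing in $i$ and nonincreasing in $j$. We therefore obtain an interleaving by drawing $\omega$ uniformly from $[0,1)$ and placing $S'_j$ before $S_i$ exactly when $\omega<F_{ij}$.

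Consider the vertex $(\z,\z')=(\z_i,\z'_j)$. Let $u,v,g$ and $u',v',\tilde g$ be as in Equation~\ref{eq:vertex} for the two chains, and write $\kappa(s)=T(\z,\z',s)$. Subtracting the expected label on leaving the vertex from that on entering it, we get
\begin{align*}
\E\,\nu_{\mathcal M}(\z,\z')={}&(F_{ij}-F_{i,j+1})\,\kappa(-u)+(F_{i+1,j}-F_{ij})\,\kappa(-u')\\
&-(F_{i+1,j}-F_{i+1,j+1})\,\kappa(v)-(F_{i+1,j+1}-F_{i,j+1})\,\kappa(v').
\end{align*}
Let $s\in\{-u,v\}$ and $s'\in\{-u',v'\}$, and put $\epsilon_s=-\operatorname{sign}(s)$. After collecting the coefficient of each $F$ and applying Equation~\ref{eq:transfer}, the right side becomes
\[
\sum_{s,s'}\epsilon_s\epsilon_{s'}(s'-s)\int_0^\infty h_{\z,s}(t)\,h_{\z',s'}(-t)\,dt.
\]
By Equation~\ref{eq:vertex}, $\sum_s\epsilon_sh_{\z,s}=(u+v)g'$ and $\sum_s\epsilon_ss\,h_{\z,s}=-(u+v)g$, and similarly for $\z'$. The sum is therefore
\[
-(u+v)(u'+v')\int_0^\infty\frac{d}{dt}\bigl[g(t)\tilde g(-t)\bigr]dt=(u+v)g(0)\,(u'+v')\tilde g(0)=\nu_\Ch(\z)\,\nu_{\Ch'}(\z').
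\]
Finally, the vertices lying before $S$ and after $S'$ have product measure $(1-T(S))T(S')$, and $\mathcal M$ can visit them only if $S'$ precedes $S$. This proves the first part of Equation~\ref{eq:mass}, and the second is symmetric.
\end{proof}

We say that a random chain on $A$ is \emph{representing} if its expected measure is $Q_A$. The unique chain on a single coordinate is representing, because $T(-u_i,v_i)=p_i$. By Proposition~\ref{prop:merge}, the merge of independent representing chains is representing. In particular, every $A$ has a representing chain.

\begin{definition}
The \emph{deficit} of a chain $\Ch$ on all the coordinates is $\Delta\coloneqq\alpha-\nu_\Ch(R)$.
\end{definition}

If the chain enters $R$ by the step $(\z,-u)$, then $\nu_\Ch(R)=T(\z,-u)\le K(\z)\le\alpha$. Thus, for any representing chain,
\begin{equation}\label{eq:deficit}
\alpha-Q[R]=\E\,\Delta,\qquad\Delta\ge0.
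\end{equation}
Proposition~\ref{prop:gap} sharpens this:
\begin{equation}\label{eq:enter}
\Delta\ge c\,(1-u_i)/n\quad\text{if the chain enters $R$ by raising coordinate $i$.}
\end{equation}

\section{Entering an Increasing Set}

Inequality~\ref{eq:enter} gives nothing when $u_i=1$, that is, when $X_i$ can be zero. In this section we limit how often a group $J$ of coordinates with $u_j$ near one can supply the entering step. The bound is polynomial in $\sum_{j\in J}v_j$, although the probability that all of $J$ is high can be exponentially small in this sum.

\begin{proposition}\label{prop:cross}
Let $\Ch$ and $\Ch'$ be chains on disjoint sets $A$ and $J$. Suppose $u_j\ge0.9$ for all $j\in J$, and let $W\ge2+\sum_{j\in J}v_j$. Let $U\subseteq V_{A\cup J}$ be increasing, let $\y^+$ be the top vertex of $V_J$, and put
\[
\delta\coloneqq\nu_\Ch\{\z:(\z,\y^+)\notin U,\ K(\z,\y^+)>\gamma\}.
\]
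Then, with probability at least $c\,\delta W^{-6}$, the merge $\mathcal M$ either has $\nu_{\mathcal M}(U)\le\gamma$ or enters $U$ by raising a coordinate in $A$.
\end{proposition}

\begin{proof}
A step that enters a vertex with $K\le\gamma$ has label at most $\gamma$. So the conclusion for $U\cup\{K\le\gamma\}$ implies the conclusion for $U$, and we may assume $K>\gamma$ outside $U$. We may also assume $\delta>0$. The claim is then immediate if $A$ or $J$ is empty, so suppose neither is.

Put $\ell=5/\gamma$ and $\tau=c_1W^{-3}$, where $c_1<\gamma/2$ is a small constant chosen below. For a vertex $\y$ of $\Ch'$, let $T_\tin(\y)$ and $T_\tout(\y)$ be the labels of the steps entering and leaving it. Let $\sigma(\y)$ be the standard deviation of the exponential sum of the entering step.

\medskip\noindent\emph{Choosing a vertex of $\Ch'$.}
Let $\y^*$ satisfy $T_\tout(\y^*)<\tau\le T_\tin(\y^*)$. It is not the bottom vertex, since the first step has label at least $0.9/W>\tau$. Let $\y$ be the first vertex, from $\y^*$ onward, that equals $\y^+$ or has $\sigma(\y)\ge4\ell$. Then $T_\tout(\y)<\tau$, and we claim that
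\begin{equation}\label{eq:tin}
T_\tin(\y)\ge c\,W^{-5}.
\end{equation}
This is clear if $\y=\y^*$. Otherwise $\sigma(\y^*)<4\ell$, so the step entering $\y^*$ has at most $C$ negative entries. Equation~\ref{eq:chernoff} with $r=0.9$ gives $\prod(1+0.9v)^{-1}\ge c\tau$, where the product is over the positive entries of $\y^*$. The vertex $\y$ has at most $C$ further positive entries. The last one added is at most $W$ and the others are below $4\ell$. Keeping only one negative entry of the step entering $\y$, and using $1+v/0.9\le(1+0.9v)^{4/3}$, we get
\[
T_\tin(\y)\ge\prod_{v\in\y,\ v>0}(1+v/0.9)^{-1}\ge c\,\tau^{4/3}/W.
\]
This proves Inequality~\ref{eq:tin}. From now on $T_\tin$, $T_\tout$ and $\sigma$ refer to $\y$.

Suppose that $(\z,\y)\notin U$ for every $\z$ on $\Ch$. Then $\E\,\nu_{\mathcal M}(U)\le T_\tout\le\gamma/2$, and Markov's inequality finishes the proof. Otherwise, since $\delta>0$, some step $S=(\z,b)$ of $\Ch$ leads from a vertex $\z$ with $(\z,\y)\notin U$ to a vertex $\z^+$ with $(\z^+,\y)\in U$. Every vertex counted by $\delta$ lies before $S$, so $1-T(S)\ge\delta$.

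Let $(\y,-u)$ and $(\y,v)$ be the steps entering and leaving $\y$. Let $h_\tin,h_\tout$ be their densities, and let $F_\tin,F_\tout$ be the values of $F(S,\cdot)$ at them. The merge takes the step $S$ while $\Ch'$ is at $\y$ with probability $F_\tin-F_\tout$, and in that event it enters $U$ through $A$. By Inequalities~\ref{eq:mass} and~\ref{eq:tin}, $F_\tin\ge c\,\delta W^{-5}$. So it suffices to show that
\begin{equation}\label{eq:ratio}
F_\tout\le(1-1/W)\,F_\tin.
\end{equation}
If $\y=\y^+$, then $F_\tout=0$. Assume therefore that $\y\ne\y^+$, so that $\sigma\ge4\ell$. Since $T_\tout<1/e$, the entries of $(\y,v)$ have positive sum. Hence the negative entries of $\y$ have total size at most $W-2$, and
\[
\sigma^2\le(W-2)+1+(W-2)^2\le W^2.
\]
Put $g=h_{\y,-u,v}$ and $f=h_{S,\y,-u,v}$, and let $\lambda_g=g'(0)/g(0)$ and $\lambda_f=f'(0)/f(0)$. We will show that
\begin{equation}\label{eq:slopes}
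\lambda_f\le\frac4{\gamma\sigma},\qquad\lambda_g\ge\frac5{\gamma\sigma}.
\end{equation}

\medskip\noindent\emph{The bound on $\lambda_f$.}
Let $L=(\z,\y,-u)$, so that $f=h_{L,b,v}$. Let $f_1$ and $f_2$ be the first two integrals of $f$ from $-\infty$. By Equation~\ref{eq:remove},
\[
H_L=f_1+(b+v)f+bvf',\qquad\int_{-\infty}^0H_L=f_2(0)+(b+v)f_1(0)+bvf(0).
\]
Log-concavity gives $f'\ge\lambda_ff$ on $(-\infty,0]$. Integrating gives $f\ge\lambda_ff_1$ and $f_1\ge\lambda_ff_2$ there. Thus $H_L(0)\ge\lambda_f\int_{-\infty}^0H_L$. Both $h_L$ and $h_{L,-1}$ are at most $1/\sigma$. So Equation~\ref{eq:triangle} yields $\lambda_f\le2/(\sigma T(L))$, while
\[
T(L)=T(L,-1)-h_{L,-1}(0)\ge K(\z,\y)-1/\sigma\ge\gamma/2.
\]

\medskip\noindent\emph{The bound on $\lambda_g$.}
Suppose instead that $\lambda_g<\ell/\sigma\le1/4$. Each of the two steps at $\y$ has an entry that is at most $-0.9$. So Equation~\ref{eq:remove} gives $h_\tin(0)\le T_\tin/0.9$ and $h_\tout(0)\le T_\tout/0.9$. By Equation~\ref{eq:vertex}, $g(0)\le\frac43h_\tout(0)\le2\tau$, and therefore
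\[
T_\tin=T_\tout+(u+v)g(0)\le2W\tau=2c_1W^{-2}.
\]
In particular, the mean $\mu$ of $h_\tin$ is positive. For $t\ge0$, Equation~\ref{eq:lr} and log-concavity give
\[
h_\tin(t)\le h_\tin(0)\,g(t)/g(0)\le2T_\tin e^{\ell t/\sigma}.
\]
Equation~\ref{eq:chernoff} with $r=2\ell/\sigma$ gives $e^{\ell\mu/\sigma}\le e^{2\ell^2}T_\tin^{-1/2}$. By Chebyshev's inequality,
\[
\frac34\le T_\tin+\int_0^{\mu+2\sigma}h_\tin\le T_\tin+\frac{2\sigma}{\ell}e^{2\ell+2\ell^2}T_\tin^{1/2}\le c_1+\frac2\ell e^{2\ell+2\ell^2}\sqrt{2c_1}.
\]
We choose $c_1$ small enough to make this false. This proves Inequality~\ref{eq:slopes}.

\medskip
To finish, note that $h_\tout(-t)\le h_\tin(-t)\,h_\tout(0)/h_\tin(0)$ for $t\ge0$, by Equation~\ref{eq:lr}. Substitute this into Equation~\ref{eq:F}, and use Equation~\ref{eq:remove} and Inequality~\ref{eq:slopes}:
\[
\frac{F_\tout}{F_\tin}\le\frac{1-u\lambda_g}{1+v\lambda_g}\cdot\frac{1+v\lambda_f}{1-u\lambda_f}\le\frac{1-5u/(\gamma\sigma)}{1-4u/(\gamma\sigma)}\le1-\frac u{\gamma\sigma}\le1-\frac1W.
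\]
This is Inequality~\ref{eq:ratio}.
\end{proof}

\section{Adding a Second Bound at No Cost}

In this section we spend the miscoverage that Gaffke's bound leaves unused. For $0<a\le1/10$, define
\[
\beta(n,a)\coloneqq\frac{c_0\,a}{n\log^{12}(n/a)},
\]
where $c_0\in(0,1)$ depends only on $\alpha$ and is fixed in the next proof.

\begin{proposition}\label{prop:slack}
Let $Q$ be elementary, and let $w:\mathbb{R}_+^n\to[0,1]$ be nondecreasing with $E_Q[w(\X)]\le\beta(n,a)$. Then
\[
E_Q\bigl[w(\X)\,\bm1\{X_{(1)}\ge a,\ \X\notin R\}\bigr]\le\tfrac12\,(\alpha-Q[R]).
\]
\end{proposition}

\begin{proof}
Write $\beta=\beta(n,a)$ and $\Lambda=1+\log(1/\beta)$. Let $J_0=\{j:u_j>1-a\}$, so that $X_{(1)}\ge a$ exactly when all of $J_0$ is high. If $\prod_{j\in J_0}p_j>\beta$, put $P=J_0$. Otherwise let $P$ be a minimal subset of $J_0$ with $\prod_{j\in P}p_j\le\beta$. In both cases $\sum_{j\in P}q_j\le\Lambda$, because $q_j\le\min\{1,-\log p_j\}$. Let $A$ be the complement of $P$, and put
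\[
D\coloneqq\{\z\in V_A:\ J_0\setminus P\text{ is high in }\z,\ \ (\z,P\text{ high})\notin R\}.
\]
The expectation in the statement equals $E_Q[w\,\bm1\{P\text{ high}\}\,\bm1_D]$, and this is at most $\beta\,Q_A[D]$. Indeed, if $\prod_{j\in P}p_j\le\beta$, we use $w\le1$ and independence. If not, then $P=J_0$ and $D$ is decreasing. We then use Harris's inequality~\cite{harris}, by which a nondecreasing and a nonincreasing function of independent variables have nonpositive covariance.

It now suffices to prove that
\begin{equation}\label{eq:slack}
\alpha-Q[R]\ge\frac{c\,a}{n\Lambda^{12}}\,Q_A[D],
\end{equation}
with $c$ independent of $c_0$. For $\Lambda\le(14+\log(1/c_0))\log(n/a)$, so the coefficient is at least $2\beta$ once $c_0$ is small.

Split $P$ into $J=\{j\in P:v_j\le\Lambda/\gamma\}$ and $J'=P\setminus J$. Then
\[
\sum_{j\in J}v_j=\sum_{j\in J}q_j(u_j+v_j)\le C\Lambda^2,\qquad\sum_{j\in J'}p_j\le\sum_{j\in J'}\frac{q_j}{v_j}\le\gamma.
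\]
Take independent representing chains on $A$, $J$ and $J'$, and call the first $\Ch$. Merge the first two into $\mathcal M$, and then merge $\mathcal M$ with the third. Let $U$ consist of the vertices of $V_{A\cup J}$ that lie in $R$ when $J'$ is low.

Condition on the first two chains, and suppose $\nu_\Ch(D)>0$. In Proposition~\ref{prop:cross} we have $\delta\ge\nu_\Ch(D)$, since lowering or deleting the high values of $J'$ increases $K$. So with probability at least $c\,\nu_\Ch(D)\Lambda^{-12}$, one of the following holds.

\emph{Case 1: $\nu_{\mathcal M}(U)\le\gamma$.} Given $\mathcal M$, the expected measure of $R$ is at most $\gamma+\sum_{j\in J'}p_j\le\alpha/2$. So $\E[\Delta\mid\mathcal M]\ge\alpha/2$.

\emph{Case 2: $\mathcal M$ enters $U$ by raising some $i\in A$, with label greater than $\gamma$.} The vertex of $\Ch$ reached by this step lies in $R$ when $P$ is high. It therefore comes after every vertex of $D$ on $\Ch$. At such a vertex $J_0\setminus P$ is already high, so $i\notin J_0$ and $1-u_i\ge a$. By Equation~\ref{eq:mass}, the step precedes all steps of $J'$ with probability at least $\gamma\,Q[J'\text{ low}]\ge\gamma(1-\gamma)$. In that event it is the step by which the final chain enters $R$. So Inequality~\ref{eq:enter} gives $\E[\Delta\mid\mathcal M]\ge ca/n$.

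Since $\Delta\ge0$ always and $\E\,\nu_\Ch(D)=Q_A[D]$, Equation~\ref{eq:deficit} yields Inequality~\ref{eq:slack}.
\end{proof}

\begin{theorem}\label{thm:absorb}
Let $n\ge1$ and $0<a\le1/10$, and let $\varphi$ be any coordinatewise nondecreasing valid $\beta(n,a)$-LCB. Then
\begin{equation}\label{eq:psi}
\psi(\x)\coloneqq\max\Bigl\{\G^\alpha(\x),\ \min\{\varphi(\x),\,x_{(1)}/a\}\Bigr\}
\end{equation}
is a valid $\alpha$-LCB.
\end{theorem}

\begin{proof}
Since $\psi$ is finite and $\psi(\bm0)=0$, we need only consider laws with $\mm=\theta\in(0,\infty)$. Put $B=\{\x:\varphi(\theta\x)>\theta\}$. This set is increasing, and the validity of $\varphi$ gives it probability at most $\beta(n,a)$ under every elementary law. By Proposition~\ref{prop:slack}, the set $R\cup(B\cap\{x_{(1)}\ge a\})$ has probability at most $\alpha$ under every elementary law. The same then holds under every product law with $\mm\le1$. The set contains $\x/\theta$ whenever $\psi(\x)>\theta$, which proves the theorem.
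\end{proof}

The allowance $\beta(n,a)$ has the right dependence on both $n$ and $a$, apart from the logarithm.

\begin{proposition}\label{prop:necessary}
For $n\ge C$ and $1/n\le a\le c$, there is a nondecreasing valid $(Ca/n)$-LCB $\varphi$ for which Equation~\ref{eq:psi} does not define a valid $\alpha$-LCB.
\end{proposition}

\begin{proof}
Put $u=1-a$, and choose $v>0$ so that the $n$-vector $\z=(v,v,v,-u,\ldots,-u)$ has $K(\z)=\alpha$. Let $Q$ be the i.i.d.\ elementary law on $\{a,1+v\}$, and let $p=u/(u+v)$. A vertex lies in $R$ exactly when at least three coordinates are high. So every chain enters $R$ with label $T(\z,-u)$, and
\[
\alpha\ge Q[R]=T(\z,-u)=\alpha-a\,h_{\z,-1,-u}(0)\ge\alpha-a/v.
\]
Since $Q[R]=\PP[\mathrm{Bin}(n,p)\ge3]$, the first inequality forces $np\le C$, and so $v\ge cn$. The last inequality then forces $np\ge c$.

For $m\le n/2$, let $\varphi(\x)=\frac2{1+v}\max_{j\le m}\min\{x_{2j-1},x_{2j}\}$. By Markov's inequality and independence, $\varphi$ is valid at level $4m/(1+v)^2\le Cm/n^2$. Consider the event that the high coordinates form exactly one of these $m$ pairs. It is disjoint from $R$ and has probability $mp^2(1-p)^{n-2}\ge cm/n^2$. This exceeds $a/v$ for a suitable $m=\lceil Can\rceil$. We have $\psi\ge1$ on this event and on $R$, so $Q[\psi(\X)\ge1]>\alpha$. Decreasing $p$ slightly, with the same support, preserves this inequality and makes $\mm<1$.
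\end{proof}

Taking $\varphi$ to be a scan statistic gives a bound that can find the largest mean.

\begin{corollary}\label{cor:scan}
For each $n\ge3$ there is a continuous, nondecreasing, scale equivariant, valid $\alpha$-LCB $\psi\ge\G^\alpha$ with the following property. If $Q$ is a product law on $[0,1]^n$ under which some $m$ consecutive coordinates have mean $\mm[Q]$, then
\[
Q\Bigl[\psi(\X)\ge\mm[Q]-C\sqrt{(\log n)/m}\,\Bigr]\ge1-1/n-Q[X_{(1)}<n^{-3}].
\]
\end{corollary}

\begin{proof}
Take $a=n^{-3}$ and $\eta=\beta(n,a)/n^2$, so that $\log(1/\eta)\le C\log n$. Let $\varphi$ be the maximum of $\G^\eta$ over all blocks of consecutive coordinates. By the union bound, Theorem~\ref{thm:absorb} applies.

Consider a block $\y\in[0,1]^m$ with average $\bar y$, and $t\ge0$ with $\mu\coloneqq m\bar y-(m+1)t\ge0$. Equation~\ref{eq:chernoff} with $r=\mu/(2m+2)$ gives
\[
T(-t,y_1-t,\ldots,y_m-t)\le\exp\bigl(-\mu^2/(4m+4)\bigr).
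\]
Hence $\G^\eta(\y)\ge m\bar y/(m+1)-2\sqrt{\log(1/\eta)/(m+1)}$. For the block in the statement, Hoeffding's inequality gives $\bar y\ge\mm[Q]-\sqrt{(\log n)/(2m)}$ with probability at least $1-1/n$. Finally, the cap $X_{(1)}/a$ is at least one when $X_{(1)}\ge n^{-3}$.
\end{proof}

If the marginals have uniformly bounded densities, the last term in the corollary is $O(n^{-2})$. For example, let the first half of the observations be uniform on $[0,1/2]$ and the second half uniform on $[1/2,1]$. Then, in probability, $\G^\alpha\to1/2$, whereas $\psi\to3/4=\mm$.

\section{The Largest Improvement}

In this section we find the largest factor by which a dominating bound can exceed Gaffke's. Note that $\G^\alpha(\x)>0$ whenever $\x\ne\bm0$.

\begin{definition}
The \emph{improvement factor} is
\[
\Gamma_n\coloneqq\sup\bigl\{\psi(\x)/\G^\alpha(\x):\ \x\ne\bm0,\ \psi\text{ a valid $\alpha$-LCB with }\psi\ge\G^\alpha\text{ on }\mathbb{R}_+^n\bigr\}.
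\]
\end{definition}

\begin{proposition}\label{prop:upper}
$\Gamma_n\le(1+o(1))\,n/(e\log n)$.
\end{proposition}

\begin{proof}
For $\theta>0$, replacing $\psi$ by $\psi(\theta\,\cdot)/\theta$ preserves both validity and $\psi\ge\G^\alpha$. So it suffices to show that $\psi(\x)>1$ implies $\G^\alpha(\x)\ge(e-o(1))(\log n)/n$, uniformly in $\psi$ and $\x$. Validity at the point mass on $\bm0$ gives $\x\ne\bm0$, and we may assume $\G^\alpha(\x)\le e(\log n)/n$.

Put $s=\sum x_i$. Chernoff's and Markov's inequalities give
\[
\PP\Bigl[\sum x_i\xi_i\le\gamma s\Bigr]\le e\prod_i\Bigl(1+\frac{x_i}{\gamma s}\Bigr)^{-1}\le e\gamma,\qquad\PP\Bigl[\sum_{i=0}^n\xi_i\ge\frac{n+1}\gamma\Bigr]\le\gamma.
\]
Since $(e+1)\gamma<\alpha$, we get $\G^\alpha(\x)\ge\gamma^2s/(n+1)$. Thus $s\le C\log n$.

Let $b=1+1/(1-(1-\alpha)^{1/n})$. Every sample with an entry equal to $b$ has
\[
\psi\ge\G^\alpha(b,0,\ldots,0)=b\bigl(1-(1-\alpha)^{1/n}\bigr)>1.
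\]
Define a product law with $\mm\le1$ as follows. If $x_i>1$, let $X_i=x_i$ with probability $1/x_i$, and $X_i=0$ otherwise. If $x_i\le1$, let $X_i=b$ with probability $(1-x_i)/b$, and $X_i=x_i$ otherwise. Let $\pi$ be the probability that no coordinate of the second kind equals $b$. Since $n/b=-\log(1-\alpha)+O(1/n)$,
\[
\pi\le e^{-(n-s)/b}\le(1-\alpha)\bigl(1+C(\log n)/n\bigr).
\]
The event $\X=\x$ has probability $\pi/\Pi$, where $\Pi=\prod_i\max\{1,x_i\}$. Validity therefore requires $1-\pi+\pi/\Pi\le\alpha$, which forces $\Pi\ge cn/\log n$.

Now put $t_i=e\log\max\{1,x_i\}$, so that $t_i\le x_i$. Then $\sum t_i\ge(e-o(1))\log n$, while $\max t_i=O(\log\log n)$. By Chebyshev's inequality, $\sum t_i\xi_i/\sum t_i\to1$ in probability, uniformly in $\x$. Hence $\G^\alpha(\x)\ge\G^\alpha(t_1,\ldots,t_n)\ge(e-o(1))(\log n)/n$.
\end{proof}

The proof suggests that the extremal sample has about $\log n$ entries equal to $e$, with the rest near zero. Theorem~\ref{thm:absorb} needs twice as many such entries, because its allowance is $n^{-2+o(1)}$ when $a=1/n$. The next proposition removes this loss for a box of samples.

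\begin{proposition}\label{prop:box}
Fix $\epsilon\in(0,1)$. Let $k=\lceil(1+\epsilon)\log n\rceil$ and $M=2e^2/\gamma$, and put
\[
B_1\coloneqq[1/\gamma,M]\times[e,M]^k\times[1/n,1/2]^{n-k-1}.
\]
For all large $n$, every elementary law satisfies $Q[B_1]\le\frac12(\alpha-Q[R])$.
\end{proposition}

\begin{proof}
Assume $Q[B_1]>0$. Then no coordinate is constant, and $B_1$ contains exactly one vertex. In it the first $k+1$ coordinates are high, with $v_i\le M-1$. The others are low, with $1/2\le u_i\le1-1/n$. Since $p_i\le1/(1+v_i)$, we have $p_1\le\gamma$ and
\begin{equation}\label{eq:box}
Q[B_1]\le n^{-1-\epsilon}p_1q,\qquad\text{where }q\coloneqq\prod_{i>k+1}q_i.
\end{equation}
Let $m=O(\log n)$ be the least integer with $(1+1/(2M))^m\ge n^3$. By the law of large numbers, the following holds for large $n$.
\begin{itemize}
\item[$(*)$] A list has $K>\alpha$ if it has at most $k+m+1$ positive entries, each at most $M$, and at least $n/2$ entries that are at most $-1/2$.
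\end{itemize}

Suppose first that $m$ of the coordinates $i>k+1$ have $v_i<M$. Start from the vertex in $B_1$ and raise any subset of these $m$ coordinates. The resulting samples have $x_{(1)}\ge1/n$, and by $(*)$ they lie outside $R$. Each of these coordinates has $1/q_i\ge1+1/(2M)$, so the samples have total probability at least $n^3Q[B_1]$. Proposition~\ref{prop:slack}, with $a=1/n$ and the constant function $w=n^{-3}$, now gives the claim.

Otherwise, let $J=\{i\ge2:v_i<M,\ u_i\ge0.9\}$, so that $|J|\le k+m$. Let $A=\{2,\ldots,n\}\setminus J$ and $U=\{\z\in V_{A\cup J}:(-u_1,\z)\in R\}$. Merge independent representing chains on $A$ and $J$ into $\mathcal M$, and then merge $\mathcal M$ with the chain on $\{1\}$.

We apply Proposition~\ref{prop:cross} with $W\le C\log n$. By $(*)$, its $\delta$ counts every vertex of $V_A$ whose coordinates $i>k+1$ are low, so $\E\,\delta\ge q$. Therefore, with probability at least $cq/\log^6n$, either $\nu_{\mathcal M}(U)\le\gamma$, or $\mathcal M$ enters $U$ by raising some $i\in A$ with label greater than $\gamma$. We claim that in either event
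\begin{equation}\label{eq:boxdef}
\E[\Delta\mid\mathcal M]\ge c\,p_1/n.
\end{equation}
In the first event, $\E[\Delta\mid\mathcal M]\ge\alpha-\gamma-p_1\ge\alpha/2$. In the second, let $S=(\z,v_i)=(\z^+,-u_i)$ be the entering step. There are two cases.

\emph{Case 1: $(v_1,\z)\notin R$.} Along $\mathcal M$, membership in $R$ does not depend on the first coordinate. So the expected measure of $R$ is $T(S)$. We have $T(S,-u_1)\le K(\z^+,-u_1)\le\alpha$. Proposition~\ref{prop:gap} with $s=-u_1$ and $t=0$ gives $T(S)\le\alpha-cu_1/n$. Since $u_1\ge p_1$, Inequality~\ref{eq:boxdef} follows.

\emph{Case 2: $(v_1,\z)\in R$.} By Equation~\ref{eq:mass}, $S$ precedes the raising of the first coordinate with probability at least $\gamma(1-\gamma)$. The final chain then enters $R$ by raising $i$, with label $T(\z,v_i,-u_1)$. If $u_i<0.9$, Inequality~\ref{eq:enter} gives $\Delta\ge c/n$. If not, then $v_i\ge M\ge v_1+1$, because $i\notin J$. Since $T(\z,-1,v_1)\le\alpha$, Proposition~\ref{prop:gap} gives
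\[
T(\z,v_i,-u_1)\le T(\z,-1,v_i)\le\alpha-c/n.
\]
So again $\Delta\ge c/n$, and Inequality~\ref{eq:boxdef} holds.

By Equation~\ref{eq:deficit}, $\alpha-Q[R]\ge c\,p_1q/(n\log^6n)$. Comparing this with Inequality~\ref{eq:box} completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
For every fixed $\alpha\in(0,1)$, as $n\to\infty$,
\[
\Gamma_n=(1+o(1))\,\frac n{e\log n}.
\]
Moreover, a factor of at least $(1-o(1))\,n/(2e\log n)$ is attained by a valid $\alpha$-LCB $\psi\ge\G^\alpha$ that is continuous, nondecreasing, and scale equivariant.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} is the upper bound. For the lower bound, take $\epsilon$, $k$ and $B_1$ from Proposition~\ref{prop:box}, and let $n$ be large. Put
\[
B_2\coloneqq\{\x:\ x_2,\ldots,x_{k+1}\ge e^3,\ x_{(1)}\ge1/n\}.
\]
This set is increasing, and under any elementary law $Q[B_2]\le e^{-3k}\le\beta(n,1/n)$. Proposition~\ref{prop:slack} gives $Q[B_2\setminus R]\le\frac12(\alpha-Q[R])$. Together with Proposition~\ref{prop:box}, this shows that $Q[R\cup B_1\cup B_2]\le\alpha$. The same then holds for every product law with $\mm\le1$.

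Define
\[
\x^*\coloneqq(1/\gamma,\underbrace{e,\ldots,e}_k,1/n,\ldots,1/n),\qquad\psi(\x)\coloneqq\max\bigl\{\G^\alpha(\x),\ \bm1\{\x^*\le\x\le2\x^*\}\bigr\}.
\]
Suppose $\psi(\x)>\theta>0$ and $\x/\theta\notin R$. Then $\theta<1$ and $\x^*\le\x\le2\x^*$. So $\x/\theta\in B_1$ if $\theta\ge e^{-2}$, and $\x/\theta\in B_2$ otherwise. Since also $\psi(\bm0)=0$, the bound $\psi$ is a valid $\alpha$-LCB. We have $\psi(\x^*)\ge1$, while $\G^\alpha(\x^*)=(1+o(1))\,ek/n$ by the law of large numbers. As $\epsilon$ is arbitrary, the first claim follows.

For the second claim, let $\beta=\beta(n,1/n)$ and $k=\lceil\log(1/\beta)\rceil=(2+o(1))\log n$. By Markov's inequality, $(\beta x_1\cdots x_k)^{1/k}$ is a valid $\beta$-LCB. So Theorem~\ref{thm:absorb} shows that
\[
\psi(\x)=\max\Bigl\{\G^\alpha(\x),\ \min\bigl\{(\beta x_1\cdots x_k)^{1/k},\ nx_{(1)}\bigr\}\Bigr\}
\]
is a valid $\alpha$-LCB. Consider the sample whose first $k$ entries are $e$ and whose other entries are $1/n$. There $\psi\ge1$ and $\G^\alpha=(1+o(1))\,ek/n$.
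\end{proof}

\begin{remark}
The requirement $\psi\ge\G^\alpha$ is what produces the logarithm. The valid bound $\alpha x_1$ exceeds Gaffke's by a factor of order $n$ at $(1,0,\ldots,0)$.
\end{remark}

\begin{remark}
By Theorem 5 and the proof of Corollary 1 in~\cite{blm}, every valid $\psi\ge\G^\alpha$ agrees with $\G^\alpha$ on homogeneous samples and is conditionally optimal for its own order. Thus one conditionally optimal bound can dominate another and exceed it by an unbounded factor as $n$ grows.
\end{remark}

\section{Conclusion}

Over product laws, Gaffke's bound cannot be improved within its own order. With another order it can be improved by the factor $(1+o(1))\,n/(e\log n)$ without loss at any sample, and by no more. Its unused miscoverage is also enough to pay for a scan over unequal means. Our constant $c_0$ is far too small for practical use, and we have not optimized the power of the logarithm in $\beta(n,a)$. For nondecreasing bounds, our results place the leading constant of the improvement factor between $1/(2e)$ and $1/e$, and its value remains open.

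\section{Disclosure}

This paper, including its proofs, was produced by an AI system.

\end{document}
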